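# The Price of Global Uniformity: Tight Bounds on Cleanup for Conjunctive Query Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Guanaco algorithm of Abo Khamis and Chen repeatedly replaces a database by consistent parts in which each maximum degree is within a factor $M^\epsilon$ of the corresponding average degree. On $n$ variables and relations of size at most $M$, its heavy/light splitting subroutine yields $2^{O(3^n/\epsilon)}$ parts. We determine how far this can be improved.

When $M^\epsilon\ge2$, every strategy that recursively splits at degree thresholds needs $2^{\Omega(1/\epsilon)}$ parts on some binary relation. Consequently, however its parameters $\epsilon\le\delta$ and its thresholds are tuned, Guanaco exceeds submodular-width time by a factor $2^{\Omega(\sqrt{\log N})}$ on a fixed Boolean query, and this is tight.

When parts may be formed arbitrarily and $M$ is sufficiently large, the worst-case number of parts for a fixed schema is $\Theta(\epsilon^{-d})$, where $d$ counts the nonempty, non-maximal variable sets carrying a relation. For one $n$-ary relation and $\epsilon\le n^{-3/2}$, it is $(\Theta(1)/(\epsilon n^{3/2}))^{2^n-2}$, with absolute constants. Thus unions of parts remove the exponential dependence on $1/\epsilon$, whereas no subroutine removes the doubly exponential dependence on $n$.

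## 1 Introduction

**Background.** A Boolean conjunctive query with hypergraph $H$ can be evaluated on a database of size $N$ in time close to $N^{\mathrm{subw}(H)}$, where $\mathrm{subw}$ is Marx's submodular width [11]. One route to this bound is to remove skew from the data until the logarithms of the relation sizes are nearly submodular. Marx and then Berkholz and Schweikardt [7] took this route, with larger exponents. The Guanaco algorithm [1] follows it to exponent $\mathrm{subw}(H)+\delta$, for any $\delta>0$.

Guanaco removes skew by a subroutine called *Cleanup*. Its goal, *global uniformity*, is to control all degrees of all relations at once. The number of parts that it produces is treated as a constant in [1], where it is asked whether $\delta$ can be removed. This question turns on how that constant behaves. The closest earlier work is as follows.

- Abo Khamis and Chen [1], adapting a potential argument of Marx [11], bound the number of parts by $2^{O(3^n/\epsilon)}$. Guanaco uses a value $\epsilon\le\min(\delta^4,n^{-4})$. The Jaguar algorithm [2] also has slack in its exponent, whereas PANDAExpress [3] loses only a logarithmic factor.

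- Alon, Newman, Shen, Tardos, and Vereshchagin [4] show that a single relation of fixed arity can be partitioned into polylogarithmically many nearly uniform parts. To our recollection, they also show that the degree of the polylogarithm must be exponential in the arity, by uniting exactly uniform blocks with different projection sizes. We use this device in Section 6, and claim neither it nor the exponent $2^n-2$ for one relation of fixed arity as new. For one bipartite graph, an explicit procedure with polylogarithmic tolerance appears in [9].

- Bringmann and Gorbachev [8] show that, for the query $K_{3,3}$, no constant number of degree classes attains the exponent of the degree uniformization of Joglekar and Ré [10]. In their model, input degrees are compared with fixed thresholds. Cleanup instead recomputes degrees after each split.

**Contributions.** We prove matching bounds on the number of parts, first for the primitive that Cleanup uses and then for arbitrary methods.

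Our first result is that recursive heavy/light splitting is inherently exponential. For $M^\epsilon\ge2$, we construct a bipartite graph with at most $M$ edges on which any choice of sides and thresholds yields at least $2^{\lfloor1/(54\epsilon)\rfloor}$ parts (Theorem 4.3). For constant tolerance the bound becomes $M^{\Omega(1)}$, in contrast with the polylogarithmic partitions of [4].

Our second result identifies the optimum over all methods, for $M$ large in terms of $n$ and $\epsilon$ (Theorem 6.3). For every fixed schema it is $\Theta(\epsilon^{-d})$, and it is attained by a subroutine that unites parts as well as splitting them. For one $n$-ary relation and $\epsilon\le n^{-3/2}$, the optimum lies between
$$\Big(\frac{1}{32\,\epsilon n^{3/2}}\Big)^{2^n-2}\quad\text{and}\quad\Big(\frac{1200}{\epsilon n^{3/2}}\Big)^{2^n-2}.$$
Controlling the base matters here. Guanaco's $\epsilon$ is only polynomially small in $n$, so a bound with unspecified constants depending on $n$ would say nothing about it.

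We then apply these results to Guanaco (Section 7). With splitting alone, its best possible overhead on Boolean queries is $2^{\Theta(\sqrt{\log N})}$, so tuning cannot remove $\delta$ even up to polylogarithmic factors. With unions, the overhead becomes polylogarithmic. With any subroutine, the dependence on the query is doubly exponential, already for acyclic queries of arity two. These lower bounds concern the method of global uniformity; the queries witnessing them are easy by other means.

## 2 Preliminaries

We write $\wp(V)$ for the power set of $V$, and $F\restriction S$ for the set of restrictions to $S$ of the maps in $F$. Unmarked logarithms have base 2.

### 2.1 Configurations

We adopt the terminology of [1]. Let $V$ be a set of $n$ variables. A *configuration* $C=(\mathcal R,(F_S)_{S\in\mathcal R})$ has a family $\mathcal R\subseteq\wp(V)$ of *realized sets*, each carrying a relation $F_S$ of maps from $S$ to a finite domain. An *answer* is a map on $V$ whose restriction to each $S\in\mathcal R$ lies in $F_S$. We take $\mathcal R$ to be closed under subsets, adding projections when necessary.

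- $C$ is *$\pi$-consistent* if its relations are nonempty and $F_T\restriction S=F_S$ for all $S\subseteq T\in\mathcal R$. In linear time, one can delete tuples, without changing the answers, until $C$ is $\pi$-consistent or empty [1].
- The *degree* of $f\in F_S$ in $T$ is its number of extensions in $F_T$. The largest degree is $\mathrm{maxdeg}(T|S)$, and $\mathrm{avgdeg}(T|S)=|F_T|/|F_S|$.
- $C$ is *$(M,\epsilon)$-clean* if it is $\pi$-consistent and $\mathrm{maxdeg}(T|S)\le M^\epsilon\,\mathrm{avgdeg}(T|S)$ for all $S\subseteq T\in\mathcal R$.
- $C'$ *tightens* $C$ if each $S\in\mathcal R$ is realized in $C'$ and $F'_S\subseteq F_S$.

### 2.2 Clean covers

An *$(M,\epsilon)$-clean cover* of $C$ is a set of $(M,\epsilon)$-clean tightenings of $C$, called *parts*, such that every answer of $C$ is an answer of some part. Parts may overlap. Let $\mathrm{parts}(\mathcal R,M,\epsilon)$ be the least $t$ such that every configuration with realized sets $\mathcal R$ and relations of size at most $M$ has such a cover with at most $t$ parts.

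A *heavy/light split* chooses $S\subseteq T\in\mathcal R$ and a threshold. It divides $F_S$ according to whether the degree in $T$ exceeds the threshold, and establishes $\pi$-consistency on both resulting configurations. Cleanup performs such splits recursively. On relations of size at most $M$, it returns a clean cover with at most $2^{2\cdot3^n/\epsilon}$ parts [1, Section 4].

A realized set is *inner* if it is nonempty and not maximal in $\mathcal R$. We write $d$ for the number of inner sets, and $d_k$ for the number of inner sets of size $k$.

For $0<\epsilon\le1$, we call $M$ *large* if
$$M^\epsilon\ge(2/\epsilon)^{\kappa(n)},$$
where $\kappa(n)$ is a sufficiently big constant depending only on $n$. For fixed $n$, this permits $\epsilon$ to be as small as a constant times $\log\log M/\log M$.

### 2.3 Guanaco

We discuss Boolean queries only. A *polymatroid* is a monotone submodular function $g$ on $\wp(V)$ with $g(\emptyset)=0$. The width $w=\mathrm{subw}(H)$ is the least number such that, for each polymatroid $g$ that is at most 1 on the edges of $H$, some tree decomposition of $H$ has $g\le w$ on all bags.

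Guanaco sets $M$ to the largest input relation size and $w^+=w(1+\delta)$. Realized sets $S,T$ form a *realizable pair* if $S\cup T$ is not realized and $|F_S|\cdot\mathrm{maxdeg}(T|S\cap T)\le M^{w^+}$. The algorithm computes an $(M,\epsilon)$-clean cover. In each part having a realizable pair, it adds the join of that pair and recurses. We call the other parts *terminal*.

The terminal parts of an execution form a clean cover of the input. The algorithm reports that an answer exists when there is a terminal part. This is correct provided that each terminal part realizes all bags of some tree decomposition of $H$ [1].

## 3 Intuition

This section is informal. Consider one binary relation, viewed as a bipartite graph. There are two inner sets, one for each side.

Take about $\epsilon^{-2}$ biregular graphs with equally many edges, whose side sizes range over a grid of powers of $M^{2\epsilon}$. A part containing much of two such graphs inherits a large side from one and a high degree on that side from the other, so it is not clean. Their union therefore needs about $\epsilon^{-2}$ parts. Conversely, clean parts with similar side sizes can be united at little cost in uniformity. The same reasoning gives $\epsilon^{-4}$ for the input relations of the 4-cycle query, whose inner sets are its four variables.

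Splitting does much worse because it cannot reunite parts. Suppose that the right side of a graph is regular and the left side has three degrees. The first split must then separate the lightest left vertices from the heaviest. We place a copy of a smaller hard graph on each of these two classes, and use the middle class as padding to make the right side regular. The two copies are laid along the columns and the rows of a grid, so that removing one reveals nothing about the other. Each such level doubles the number of parts and multiplies the size by only $M^{O(\epsilon)}$.

Finally, for an $n$-ary relation we need blocks whose $2^n-2$ inner projection sizes vary independently. Each must vary by a factor above $M^\epsilon$, while the block has at most $M$ tuples. When $\epsilon$ is only polynomially small in $n$, there is no room to give each set its own component. We instead construct one linear relation that serves all sets of a given size.

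## 4 Heavy/light splitting

In this section, a *graph* is a nonempty bipartite graph with isolated vertices discarded. For $K\ge1$, it is *$K$-uniform* if, on each side, the maximum degree is at most $K$ times the average degree. With $K=M^\epsilon$, this says that the corresponding configuration is clean.

A heavy/light split picks a side and a threshold, and divides the edges according to the degree of their endpoint on that side. We count only splits with two nonempty results, so a regular side cannot be split. Let $\mathrm{cost}(G)$ be the least number of leaves in a tree of splits with root $G$ and $K$-uniform leaves. Splitting a side into several degree intervals at once is covered by this definition, since a split does not alter degrees on the side being split.

A *blow-up* of $G$ is a graph $G\otimes B$, where $B$ is regular on each side. Its left vertices are pairs of left vertices, its right vertices are pairs of right vertices, and adjacency means adjacency in both coordinates.

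**Lemma 4.1.** *Every blow-up of $G$ has the same cost as $G$.*

*Proof.* On each side, passing to $G\otimes B$ multiplies all degrees by one constant and all vertex counts by another. So $K$-uniformity is unaffected. Moreover, the splits of $G\otimes B$ are exactly the pairs $G'\otimes B,\ G''\otimes B$ where $G',G''$ is a split of $G$. Induct on the number of edges. ∎

Fix an integer $r\ge4$ with $r>2K$, and define
$$(u_1,u_2,u_3)=(r^4,\ 2r^3-2r,\ 1),\qquad U=u_1+u_2+u_3,\qquad(\beta_1,\beta_2,\beta_3)=(U,\ Ur^3,\ Ur^4).$$
Then $r^4\le U\le2r^4$ and $\sum_ju_j\beta_j=2r^6U$.

For positive integers $a,b,s$ with $a$ dividing $s$, say that a graph has *shape $(a,b,s)$* if:

- one side is regular of degree $a$;
- the other side consists of three classes, where class $j$ has $u_js$ vertices of degree $\beta_jb$.

Such a graph has $2r^6Usb$ edges. Its irregular side has average degree $2r^6b$ and maximum degree at least $r^8b$, so it is not $K$-uniform.

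**Lemma 4.2.** *From a graph $G$ that has a shape and $e$ edges, one can construct a graph $G'$ that has a shape and at most $r^{18}e$ edges, with $\mathrm{cost}(G')\ge2\,\mathrm{cost}(G)$. The construction depends on $r$ but not on $K$.*

*Proof.* Let $G$ have shape $(a,b,s)$, with its regular side on the left. That side has $x=e/a$ vertices. Put $c=2Ur^6$, which is a multiple of each $\beta_j$.

*Construction.* For $i\in\{1,3\}$, let $G_i$ be the blow-up of $G$ by $c/\beta_i$ disjoint stars, each having its center on the left and $\beta_i$ leaves. Then $G_i$ has $ce$ edges and left degree $\beta_ia$. Its right class $j$ has $u_jcs$ vertices of degree $\beta_jb$.

Obtain $H_i$ from $G_i$ as follows. Divide each right class $j$ into blocks of $\beta_2a$ vertices, which is possible as $\beta_2a$ divides $cs$. Join each block completely to its own $(2r^8-\beta_j)b\ge0$ new left vertices, called *padding*. Each padding vertex has degree $\beta_2a$, and all its neighbors lie in one right class. Each right vertex of $H_i$ has degree $2r^8b$. Thus $H_i$ has $r^2ce$ edges, of which $(r^2-1)ce$ meet padding.

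The right side of $G'$ is a $U\times U$ grid of cells, each holding $cs$ vertices. For each $j$, give *type* $j$ to $u_j$ of the rows and to $u_j$ of the columns.

- On each column, place a copy of $H_1$ so that the class of a right vertex is the type of its row.
- On each row, place a copy of $H_3$ so that the class of a right vertex is the type of its column.

These $2U$ copies have disjoint left sides, and $G'$ is their union.

*Shape and size.* The right side of $G'$ is regular of degree $a'=4r^8b$. Put $s'=2r^2Ux$. The numbers of left vertices of degrees $\beta_1a$, $\beta_2a$, $\beta_3a$ are, respectively,
$$\frac{Ucx}{\beta_1}=u_1s',\qquad\frac{2U(r^2-1)ce}{\beta_2a}=u_2s',\qquad\frac{Ucx}{\beta_3}=u_3s'.$$
Since $x=2r^6Usb/a$, we have $s'=a'U^2(s/a)$. Hence $G'$ has shape $(a',a,s')$. It has $2Ur^2ce=4U^2r^8e\le r^{18}e$ edges.

*Cost.* For nonempty $I\subseteq\{1,2,3\}$, define two subgraphs of $G'$:

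- $\Gamma_I$ consists of the edges from left classes 1 and 2 to the columns with type in $I$;
- $\Gamma'_I$ consists of the edges from left classes 2 and 3 to the rows with type in $I$.

We show by induction on $|I|$ that each has cost at least $\mathrm{cost}(G)$.

Consider $\Gamma_I$, and let $m$ be its number of right vertices. Each left vertex of class 1 or 2 has all its neighbors in columns of a single type: either it belongs to a copy of $H_1$, or it is padding in a copy of $H_3$. So the left degrees in $\Gamma_I$ are still $\beta_1a$ and $\beta_2a$, and both occur.

There are at most $4r^8bm$ edges, and exactly $2r^6bm$ of them meet class 1. The average left degree is therefore at most $2r^2\beta_1a$. The maximum is $r^3\beta_1a$, and $r/2>K$, so $\Gamma_I$ must be split.

A right vertex in a column of type $j$ has degree $a'-\beta_jb$ in $\Gamma_I$. So a split on the right produces a graph $\Gamma_{I'}$ with $I'\subsetneq I$, and induction applies. A split on the left isolates class 1. This produces disjoint copies of $G_1$, which form a blow-up of $G$, and Lemma 4.1 applies.

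Now consider $\Gamma'_I$. Symmetrically, its left degrees are $\beta_2a$ and $\beta_3a$, and a right vertex in a row of type $j$ has degree $a'-\beta_jb$. At least half of its edges meet padding, because this holds in each copy of $H_3$ and all its other edges meet padding. Its average left degree is thus at most $2\beta_2a$, while the maximum is $r\beta_2a$. So it must be split, and the split produces either a smaller $\Gamma'_{I'}$ or disjoint copies of $G_3$. This completes the induction.

Finally, $G'$ must be split, and only its left side can be. The two results are either $U$ copies of $G_1$ and $\Gamma'_{\{1,2,3\}}$, or $\Gamma_{\{1,2,3\}}$ and $U$ copies of $G_3$. In both cases, each result has cost at least $\mathrm{cost}(G)$. ∎

**Theorem 4.3.** *For all integers $r\ge4$ and $t\ge1$, there is a graph with at most $r^{18t}$ edges whose cost is at least $2^t$ for every tolerance $1\le K<r/2$. In particular, if $M^\epsilon\ge2$, there is a binary relation of size at most $M$ such that every $(M,\epsilon)$-clean cover obtained by recursive heavy/light splits has at least $2^{\lfloor1/(54\epsilon)\rfloor}$ parts.*

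*Proof.* The disjoint union of stars with shape $(1,1,1)$ has $2r^6U\le r^{18}$ edges and cost at least 2. Apply Lemma 4.2 to it $t-1$ times.

For the second statement, take $K=M^\epsilon$, $r=\lfloor2K\rfloor+2\le K^3$, and $t=\lfloor1/(54\epsilon)\rfloor$. Then $r^{18t}\le M$. The case $t=0$ is trivial. ∎

## 5 Merge subroutine

We now allow one more operation. To *unite* configurations with the same realized sets is to take the union of their relations on each set. If they are $\pi$-consistent tightenings of $C$, then so is their union, and it retains all of their answers. Each maximum degree of the union is at most the sum of the corresponding maximum degrees.

Put $P=3^n$ and $\eta=\epsilon/(16P)$. For a $\pi$-consistent configuration, define:

- its *signature*, the vector of values $\lfloor\eta^{-1}\log_M\mathrm{maxdeg}(T|S)\rfloor$ over all $S\subseteq T\in\mathcal R$;
- its *profile*, the vector of values $\lfloor(4/\epsilon)\log_M|F_S|\rfloor$ over all inner sets $S$.

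Empty configurations are always discarded in the following algorithm.

> **Algorithm 1.** $\mathrm{Merge}_\epsilon(M,C)$; assumes that $M$ is large and that all relations have size at most $M$.
>
> 1. Establish $\pi$-consistency on $C$, and place the result in a pool.
> 2. While the pool is nonempty:
>    - Move each $(M,\epsilon/2)$-clean member to a list.
>    - Replace each other member by the results of one heavy/light split, using a pair $S\subseteq T$ that violates $(M,\epsilon/2)$-cleanliness and the threshold $M^{\epsilon/4}\mathrm{avgdeg}(T|S)$.
>    - Unite members of the pool that have equal signatures.
> 3. Unite members of the list that have equal profiles, and return the results.

**Lemma 5.1.** *Merge returns an $(M,\epsilon)$-clean cover of $C$. For fixed $n$, it runs in time $(2/\epsilon)^{O(1)}N$, where $N$ is the size of $C$.*

*Proof.* Each step preserves $\pi$-consistency, tightening, and coverage of the answers. There are at most $\sigma=(1+1/\eta)^P$ signatures, so each round starts with at most $\sigma$ configurations. Put $t=\sigma(8P/\epsilon+1)$. As $M$ is large, we have $2\sigma\le M^\eta$ and $t^2\le M^{\epsilon/4}$.

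We use the potential of [1, 11], namely
$$\Phi=\sum_{S\subseteq T\in\mathcal R}\log_M\mathrm{maxdeg}(T|S)\in[0,P].$$
A split increases no term. In the light result, the term for $(T|S)$ falls by at least $\epsilon/4$. In the heavy result, $|F_S|$ falls by a factor of at least $M^{\epsilon/4}$, so the term for $(S|\emptyset)$ falls by at least $\epsilon/4$.

Uniting at most $2\sigma$ configurations of equal signature raises each term, relative to any one of them, by at most $\eta+\log_M(2\sigma)\le2\eta$. It thus raises $\Phi$ by at most $\epsilon/8$. Hence the largest potential in the pool falls by at least $\epsilon/8$ per round. At most $t$ configurations start a round in total, so the list has at most $t$ members. Storing relations as bit vectors over the tuples of $C$ gives the time bound.

It remains to check uniformity. Let $(F_S)$ be the union of list members $(F^i_S)$ of equal profile, and let $S\subseteq T\in\mathcal R$. If $S=\emptyset$ or $S=T$, then maximum and average degree coincide. Otherwise $S$ is inner. Writing $z=\min_i|F^i_S|$, we have $|F_S|\le tM^{\epsilon/4}z$, and so
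$$\mathrm{maxdeg}(T|S)\le\sum_iM^{\epsilon/2}\frac{|F^i_T|}{|F^i_S|}\le tM^{\epsilon/2}\frac{|F_T|}{z}\le t^2M^{3\epsilon/4}\frac{|F_T|}{|F_S|}\le M^\epsilon\,\mathrm{avgdeg}(T|S).\qquad∎$$

For a single relation, submodularity limits the profiles that can occur.

**Lemma 5.2.** *Let $n\ge2$, $\mathcal R=\wp(V)$, and $\epsilon\le n^{-3/2}$. The $(M,\epsilon/2)$-clean configurations with relations of size at most $M$ have at most $(1200/(\epsilon n^{3/2}))^d$ different profiles, where $d=2^n-2$.*

*Proof.* Given such a configuration, let $h(S)$ be the base-$M$ entropy of the restriction to $S$ of a uniformly random element of $F_V$. Then $h$ is a polymatroid with $h(V)\le1$. Each element of $F_S$ has probability at most $M^{\epsilon/2}/|F_S|$, so
$$\log_M|F_S|-\epsilon/2\le h(S)\le\log_M|F_S|.$$
Thus the values $\mu(S)=\lfloor4h(S)/\epsilon\rfloor$ on inner sets determine the profile up to $3^d$ possibilities. We count these vectors $\mu$.

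Given a linear order on $V$, put $\Delta_h(S)=h(S)$ for singletons $S$. For $|S|\ge2$, with $i,j$ the first two elements of $S$, put
$$\Delta_h(S)=h(S\setminus\{i\})+h(S\setminus\{j\})-h(S\setminus\{i,j\})-h(S)\ge0.$$
Let $\bar h_k$ be the mean of $h$ over $k$-sets. Over a random order and a random $k$-set with $k\ge2$, the mean of $\Delta_h$ is $c_k=2\bar h_{k-1}-\bar h_{k-2}-\bar h_k\ge0$. Telescoping gives
$$\sum_{k=2}^n(k-1)c_k=\bar h_{n-1}-(n-1)(\bar h_n-\bar h_{n-1})\le1.$$
Also, for $k\ge2$,
$$\frac1{k-1}\binom nk\le\frac3{n+1}\binom{n+1}{k+1}\le\frac{6\cdot2^n}{n^{3/2}}.$$
The singletons contribute at most $n\le2\cdot2^n/n^{3/2}$ to $\sum_S\Delta_h(S)$. Hence some order satisfies
$$\sum_S\Delta_h(S)\le8\cdot2^n/n^{3/2}\le16d/n^{3/2}.$$

For this order, define $\Delta_\mu$ in the same way. It differs from $(4/\epsilon)\Delta_h$ by at most 2 at each set. So the $d$ integers $\Delta_\mu(S)+2$, over inner $S$, are nonnegative and have sum at most $dy$, where $y=4+64/(\epsilon n^{3/2})$. Together with the order, they determine $\mu$ on inner sets, by induction on $|S|$.

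There are at most $\binom{\lfloor dy\rfloor+d}{d}\le(\mathrm e(y+1))^d$ such integer vectors, and $n!\le2^d$ orders. The number of profiles is thus at most $(6\mathrm e(y+1))^d\le(1200/(\epsilon n^{3/2}))^d$. ∎

**Theorem 5.3.** *Suppose that $M$ is large and that the relations of $C$ have size at most $M$. Then Merge returns an $(M,\epsilon)$-clean cover with at most $(5/\epsilon)^d$ parts, in time $(2/\epsilon)^{O(1)}N$ for fixed $n$. Under the hypotheses of Lemma 5.2, there are at most $(1200/(\epsilon n^{3/2}))^d$ parts.*

*Proof.* There is one part for each profile in the list, and each entry of a profile has at most $1+4/\epsilon\le5/\epsilon$ values. Apply Lemmas 5.1 and 5.2. ∎

## 6 Arbitrary covers

We show that Theorem 5.3 is optimal, even with unlimited computation. Call a relation on $V$ *linear* if it is a subspace of a product of finite vector spaces, one per variable. For each projection of a linear relation, all nonempty fibers have the same size.

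The next lemma supplies our blocks. It combines polynomial evaluation, as in Shamir's scheme [13], with coordinates indexed by all Boolean functions. The latter idea comes from the amortized constructions of Potechin [12] and of Applebaum and Arkis [5]. Related secret-sharing schemes for arbitrary families of $k$-sets, with overhead growing in $k$, appear in [5, 6].

**Lemma 6.1.** *For each $n$ there is a prime power $q$ with the following property. For each $1\le k\le n$ and each family $\mathcal F$ of $k$-subsets of $V$, there is a linear relation $A$ such that, for all $S\subseteq V$,*
$$\log_q|A\restriction S|=4\min(|S|,k)-\mathbf 1[S\in\mathcal F].$$

*Proof.* Identify $V$ with $\{1,\dots,n\}$, and take a prime $p>2n$. Let $\Omega$ be the set of functions $\omega:\wp(V)\to\mathbb Z_2$. Put $m=|\Omega|$ and $q=p^{m/2}$. Let $E$ be the $\mathbb F_p$-space with basis $(e_\omega)_{\omega\in\Omega}$. For $S\subseteq V$, let $E_S$ be the span of the $e_\omega$ with $\omega(S)=0$; it has dimension $m/2$.

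Define $T_ie_\omega=e_{\omega'}$, where $\omega'(S)=\omega(S\mathbin\triangle\{i\})$. The $T_i$ are commuting involutions, and
$$\Big(\prod_{i\in S}T_i\Big)v\in E_\emptyset\iff v\in E_S.\tag{1}$$
Put $L_i=i\cdot T_i$. For $i\ne j$, the map $L_i-L_j$ is invertible, because $(L_i-L_j)(L_i+L_j)$ is the nonzero scalar $i^2-j^2$.

Let $\omega_0\in\Omega$ vanish exactly on $\mathcal F$, and define $\tau e_\omega=e_{\omega+\omega_0}$. Then
$$\{v\in E_S:\tau v\in E_S\}=\begin{cases}E_S&\text{if }S\in\mathcal F,\\ \{0\}&\text{otherwise.}\end{cases}\tag{2}$$

For a polynomial $\varphi(z)=\sum_jz^j\varphi_j$ with coefficients in $E$, write $\varphi(L_i)=\sum_jL_i^j\varphi_j$. Let $\mathcal W$ be the space of pairs $(\varphi,\psi)$ of such polynomials of degree at most $k$ with
$$\varphi_0\in E_\emptyset,\qquad\psi_0\in E_\emptyset,\qquad\psi_k=\tau\varphi_k.$$
Each pair defines a tuple that gives variable $i$ the value $(\varphi(L_i),\psi(L_i))$. Let $A$ be the set of these tuples. Let $\mathcal W_S$ be the subspace of pairs whose tuple vanishes on $S$, so that
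$$\log_p|A\restriction S|=\dim\mathcal W_\emptyset-\dim\mathcal W_S.$$

Division of $\varphi$ by $z-L_i$ leaves remainder $\varphi(L_i)$. The $L_i$ commute and have invertible differences. Dividing repeatedly, we see that $\varphi$ vanishes at all $L_i$ with $i\in S$ if and only if $\varphi=\prod_{i\in S}(z-L_i)\,\varphi'$ for some $\varphi'$, which is then unique.

Write $s=|S|$. If $s>k$, it follows that $\mathcal W_S=0$. If $s\le k$, then by (1), $\mathcal W_S$ is isomorphic to the space of pairs $(\varphi',\psi')$ of degree at most $k-s$ with
$$\varphi'_0\in E_S,\qquad\psi'_0\in E_S,\qquad\psi'_{k-s}=\tau\varphi'_{k-s}.$$

- If $s<k$, the three conditions involve disjoint sets of coefficients. The dimension is $2(k-s+1)m-m/2-m/2-m=2(k-s)m$.
- If $s=k$, then by (2) the dimension is $m/2$ when $S\in\mathcal F$, and 0 otherwise.

In particular $\dim\mathcal W_\emptyset=2km$. Subtracting and dividing by $m/2$ gives the formula. ∎

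**Lemma 6.2.** *Suppose that $M$ is large, and let $\ell_1,\dots,\ell_n$ be nonnegative integers with $\sum_kk\ell_k\le1/(8\epsilon)$. Then*
$$\mathrm{parts}(\mathcal R,M,\epsilon)\ge J:=\prod_k(\ell_k+1)^{d_k}.$$

*Proof.* We have $J\le(2/\epsilon)^d$, so largeness gives $M^\epsilon\ge qJ^5$. Let $\Lambda$ be the largest power of $q$ with $J\Lambda^{1/(2\epsilon)}\le M$. Then
$$\Lambda>(M/J)^{2\epsilon}/q\ge M^\epsilon J^3.\tag{3}$$

Consider the $J$ integer functions $f$ on $\wp(V)$ with $0\le f(S)\le\ell_{|S|}$ on inner sets and $f(S)=0$ elsewhere. Given $f$, apply Lemma 6.1, for each $k$ and each $1\le j\le\ell_k$, to the family $\{S:|S|=k,\ f(S)\ge j\}$. Take $\log_q\Lambda$ copies of each resulting relation. Let $A_f$ be the product of all these copies, in which a variable holds the list of its values in the factors. Then $A_f$ is linear, and
$$\log_\Lambda|A_f\restriction S|=4\sum_k\ell_k\min(|S|,k)-f(S)\le\frac1{2\epsilon}.$$

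Define $C$ by $F_S=\bigcup_f(A_f\restriction S)$ for $S\in\mathcal R$. Its relations have size at most $M$, and every element of every $A_f$ is an answer.

Suppose that $C$ has a clean cover with fewer than $J$ parts. For each $f$, choose a part having at least a $1/J$ fraction of $A_f$ among its answers. Two distinct functions $f,f'$ receive the same part $C'$. Exchanging them if necessary, take an inner set $S$ with $f(S)<f'(S)$, and a maximal realized set $T\supsetneq S$. All blocks have the same projection size $y$ on $T$. Writing $z=|A_{f'}\restriction S|$, we have $|A_f\restriction S|\ge\Lambda z$.

As fibers have equal sizes, a $1/J$ fraction of a block projects onto at least a $1/J$ fraction of each of its projections. Thus $|F'_S|\ge\Lambda z/J$. Likewise, $F'_T$ contains at least $y/J$ elements of $A_{f'}\restriction T$, and these have at most $z$ restrictions to $S$. Finally, $|F'_T|\le|F_T|\le Jy$. In $C'$ we therefore have
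$$\frac{\mathrm{maxdeg}(T|S)}{\mathrm{avgdeg}(T|S)}\ge\frac{y}{Jz}\cdot\frac{\Lambda z/J}{Jy}=\frac{\Lambda}{J^3}>M^\epsilon$$
by (3). This contradicts the cleanliness of $C'$. ∎

**Theorem 6.3.** *Suppose that $M$ is large.*

1. *If the largest set in $\mathcal R$ has size $\rho\ge1$, then*
$$\Big(\frac1{4\rho^2\epsilon}\Big)^d\le\mathrm{parts}(\mathcal R,M,\epsilon)\le\Big(\frac5\epsilon\Big)^d.$$
2. *If $n\ge2$ and $\epsilon\le n^{-3/2}$, then*
$$\Big(\frac1{32\,\epsilon n^{3/2}}\Big)^{2^n-2}\le\mathrm{parts}(\wp(V),M,\epsilon)\le\Big(\frac{1200}{\epsilon n^{3/2}}\Big)^{2^n-2}.$$

*Proof.* The upper bounds are Theorem 5.3. For the first lower bound, apply Lemma 6.2 with $\ell_k=\lfloor1/(4\rho^2\epsilon)\rfloor$ for $k<\rho$, and $\ell_k=0$ otherwise.

For the second, put $p_k=\binom nk/d$ and $\ell_k=\lfloor p_k/(8\epsilon n)\rfloor$ for $1\le k<n$, and put $\ell_n=0$. The $p_k$ form a probability distribution; let $\mathbf H$ be its entropy in nats. Lemma 6.2 gives the lower bound
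$$\prod_k\Big(\frac{p_k}{8\epsilon n}\Big)^{p_kd}=\Big(\frac{\mathrm e^{-\mathbf H}}{8\epsilon n}\Big)^d.$$
The distribution is binomial with its two extreme values removed, so $\sum_kp_k(k-n/2)^2\le n/4$. By Gibbs' inequality,
$$\mathbf H\le\frac12+\ln\sum_k\mathrm e^{-2(k-n/2)^2/n}\le\frac12+\ln\big(1+\sqrt{\pi n/2}\big)\le\ln(4\sqrt n).\qquad∎$$

**Note 6.4.** In Guanaco's range $\epsilon\le n^{-4}$, with $n\ge5$, the quantity in part 2 is $2^{\Theta(2^n\log(1/\epsilon))}$. This may be compared with the bound $2^{O(3^n/\epsilon)}$ of [1].

## 7 Guanaco algorithm

A *variant* of Guanaco may choose any parameters $0<\epsilon\le\delta$, depending on the input. It may also replace Cleanup by any subroutine that returns a clean cover with the same realized sets. It is a *splitting variant* if that subroutine consists of recursive heavy/light splits. As in [1], configurations are stored explicitly, so the running time is at least their total size.

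**Theorem 7.1.** *Consider the query $Q()=E(X,Y),A(Z),B(W)$, which has submodular width 1. For each sufficiently big integer $M$, there is a database of size $N=\Theta(M)$ on which every splitting variant takes time $N\cdot2^{\Omega(\sqrt{\log N})}$.*

*Proof.* Put $r=\lceil2^{\sqrt{\log M}}\rceil$ and $t=\lfloor\log M/(18\log r)\rfloor$, so that $t=\Omega(\sqrt{\log M})$. Let $E$ be the graph of Theorem 4.3, and take $|A|=M$ and $|B|=\lfloor r/2\rfloor$.

Suppose that $M^\delta<r/2$. Then $M^\epsilon<r/2$. In the first call to the subroutine, only the two sides of $E$ can be split. So this call returns at least $2^t$ parts, each containing all of $A$.

Suppose instead that $M^\delta\ge r/2$. Then $\{Z\},\{W\}$ is a realizable pair in any part that does not realize $\{Z,W\}$. So all terminal parts realize this set. Together they contain all $M\lfloor r/2\rfloor$ elements of $A\times B$. ∎

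This bound is tight, and unions overcome it.

**Theorem 7.2.** *Fix a Boolean query of submodular width $w\ge1$. Some splitting variant evaluates it in time $N^w2^{O(\sqrt{\log N})}$. Some variant using Merge evaluates it in time $N^w(\log N)^{O(1)}$.*

*Proof.* We may assume that $M$ exceeds any given constant. We first check, by adjusting the argument of [1, Section 5], that $\epsilon=\delta/(2n^2)$ suffices for correctness.

In a terminal part, put $g^-(S)=\log_M|F_S|$ for realized $S$, and $g^-(S)=w^+$ otherwise. All relations have size at most $M^{w^+}$, so $g^-$ is monotone. We claim that
$$g^-(S)+g^-(T)\ge g^-(S\cap T)+g^-(S\cup T)-\epsilon.$$
If $S$ or $T$ is not realized, then neither is $S\cup T$, and the claim follows from monotonicity. Otherwise,
$$M^{g^-(S\cup T)}\le|F_S|\cdot\mathrm{maxdeg}(T|S\cap T)\le M^\epsilon|F_S||F_T|/|F_{S\cap T}|.$$
The first inequality holds by $\pi$-consistency if $S\cup T$ is realized, and by the absence of realizable pairs if it is not.

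The function $|S|(2n-|S|)$ is monotone and at most $n^2$. It satisfies the submodular inequality with slack $2|S\setminus T||T\setminus S|$. Hence
$$g(S)=\frac{g^-(S)+\epsilon|S|(2n-|S|)}{1+\epsilon n^2}$$
is a polymatroid that is at most 1 on the edges of the query. On unrealized sets it is at least $w(1+\delta)/(1+\delta/2)>w$. So some tree decomposition has all its bags realized, as required.

For the running time, take $\delta\le1$, and apply the subroutine with parameters $M^{w^+}$ and $\epsilon/w^+$, which give the same tolerance. The recursion has depth at most $2^n$.

- With Cleanup, the time is $2^{O(1/\delta)}M^{w(1+\delta)}$. Take $\delta=1/\sqrt{\log M}$.
- With Merge, the time is $(2/\delta)^{O(1)}M^{w(1+\delta)}$. Take $\delta$ to be a sufficiently big constant times $\log\log M/\log M$, which ensures largeness. ∎

The second bound does not improve on PANDAExpress [3]. Its role is to show that the superpolylogarithmic overhead comes from splitting alone. The dependence on the query, in contrast, comes from global uniformity itself.

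**Theorem 7.3.** *For $n\ge2$, consider the acyclic query*
$$Q_n()=R_1(Y,X_1),\dots,R_n(Y,X_n),B(Z).$$
*Let $\epsilon\le n^{-3/2}$, and let the integer $M$ be large for $n$ and $\epsilon$. There is a database with largest relation size $M$ on which every variant using this $\epsilon$ produces terminal parts of total size at least*
$$M\cdot\Big(\frac1{32\,\epsilon n^{3/2}}\Big)^{2^n-2}.$$
*For the value of $\epsilon$ chosen in [1], this is at least $M\cdot(n^{5/2}/32)^{2^n-2}$.*

*Proof.* Put $\mathbf X=\{X_1,\dots,X_n\}$. The configuration $C$ witnessing the lower bound in Theorem 6.3(2) consists of a relation $A$ on $\mathbf X$, with $|A|\le M$, and its projections. Define $R_i=\{(f,f(X_i)):f\in A\}$, and take $|B|=M$.

In a terminal part, let $S$ be maximal among the realized subsets of $\{Y\}\cup\mathbf X$ that contain $Y$. A tuple of $F_S$ is determined by its $Y$-value, so $|F_S|\le M$. Also $\mathrm{maxdeg}(\{Y,X_i\}|\{Y\})=1$ for each $i$. If some $X_i$ were missing from $S$, then $S,\{Y,X_i\}$ would be a realizable pair. Hence $S=\{Y\}\cup\mathbf X$, and restricting the part to $\wp(\mathbf X)$ gives a clean tightening of $C$.

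Fix $z\in B$. Each $f\in A$ extends to an answer with $Z=z$. So the terminal parts whose relation on $\{Z\}$ contains $z$ restrict to a clean cover of $C$. Bound their number by Theorem 6.3(2), and sum over $z$. ∎

## 8 Conclusion

The bound $2^{O(3^n/\epsilon)}$ for Cleanup combines two costs of different origin. Its exponential dependence on $1/\epsilon$ is forced by heavy/light splitting, and it disappears when parts may be united. A doubly exponential dependence on $n$ is forced by global uniformity, at the tolerances that Guanaco uses. Three questions remain.

*Tolerance independent of the query.* For fixed $\epsilon\le1/8$ and $k=\lfloor1/(8\epsilon)\rfloor<n$, Lemma 6.2 gives $2^{\binom nk}$ parts for one $n$-ary relation. We do not know whether some fixed $\epsilon$ forces $2^{2^{\Omega(n)}}$ parts.

*Smaller witnesses.* The space $E$ in Lemma 6.1 has dimension $2^{2^n}$, so our threshold $\kappa(n)$ is doubly exponential. How small can $M$ be in Theorem 6.3(2)?

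*Splitting in higher arity.* Theorems 4.3 and 6.3 bound the cost of splitting separately in $1/\epsilon$ and in $n$. Can they be combined to give $2^{2^{\Omega(n)}/\epsilon}$ parts?
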